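\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathbf{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ES}{\mathit{ES}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\dneg}{\mathit{not}\ }

\begin{document}

\title{Almost Tight Size Bounds for Propagating Reachability and Well-Founded Justification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
SAT solvers rely on unit propagation (UP), and native ASP solvers add well-founded negation (WFN). We ask how large an encoding must be, with auxiliary atoms allowed, if these rules are to do the work of stronger inference. Encodings are normal logic programs with nogoods, measured by their total length. For domain consistency on reachability in directed graphs with $n$ nodes and $m\ge n$ potential edges, some of which may become mandatory, the worst-case size is $n^2m$ under UP and $nm$ under UP and WFN, up to a factor $n^{\varepsilon}$ for any $\varepsilon>0$. For simulating well-founded justification or domination on a program of size $m$, it is $m^3$ under UP and $m^2$ under UP and WFN, up to a factor $m^{\varepsilon}$. All lower bounds are unconditional. They follow from a direct-sum theorem for overlapping connectivity problems in monotone circuits with nested fixpoints.
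\end{abstract}

\section{Introduction}
The pruning that an ASP solver achieves depends on its inference rules and on the program it is given. Solvers based on SAT apply unit propagation (UP). Native solvers also falsify unfounded sets by well-founded negation (WFN). They usually omit the backward rules of well-founded justification (WFJ)~\cite{gs06} and well-founded domination (WFD)~\cite{dw13}, which protect the support of atoms that are already true. Drescher and Walsh~\cite{dw13} showed that this omission weakens propagation on the standard encoding of reachability.

Could a better encoding make up for the missing inference? The first version of~\cite{dw13} stated that no encoding of polynomial size lets UP achieve domain consistency on reachability. The statement was withdrawn, since polynomial encodings exist. This left their actual cost open. The same question arises for solvers that have WFN, and for the inferences of WFJ on arbitrary programs.

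In this paper, we determine the exponents in all of these cases. The table gives the worst-case size of the best encoding. Each entry is an upper bound up to a constant factor. For every $\varepsilon>0$ it is also a lower bound, up to a factor $n^\varepsilon$ in the first column and $m^\varepsilon$ in the second.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & domain consistency on reachability & simulating WFJ or WFD\\
 & ($n$ nodes, $m\ge n$ edges) & (program of size $m$)\\
\hline
UP & $n^2m$ & $m^3$\\
UP and WFN & $nm$ & $m^2$\\
\hline
\end{tabular}
\end{center}
Thus WFJ saves a factor of about $m$ over every remodelling for UP and WFN, and about $m^2$ over every translation into SAT. On the complete graph, domain consistency by UP needs size $n^{4-\varepsilon}$, so no encoding of the cubic size of Warshall's algorithm achieves it. We also show by an example that UP, WFN, WFJ and WFD together do not achieve domain consistency on the standard encoding, which corrects Theorem~9 of~\cite{dw13}.

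A single connectivity test cannot account for these bounds, because it has encodings of size $O(nm)$ under UP and $O(m)$ with WFN. Backward propagation, however, performs many such tests on the same edge variables. Our main technical result is that the costs of suitably overlapping tests add up.

\section{Preliminaries}
We follow the notation of~\cite{dw13}. A \emph{normal program} $\Pi$ is a finite set of rules $p\leftarrow\beta$, where $p$ is an atom and the \emph{body} $\beta$ is a set of atoms and default-negated atoms. The atoms occurring positively in $\beta$ form $\beta^+$. An \emph{assignment} $\A$ is a set of literals $\T x$ and $\F x$ over atoms and bodies, and $\A^\F=\{x\mid\F x\in\A\}$. A \emph{nogood} is a set of literals that must not hold together. The nogoods $\Delta_\Pi$ of the completion say that a body is true iff all its members hold, and that an atom is true iff one of its bodies is. Their total length is linear in that of $\Pi$. If all but one literal of a nogood are in $\A$, then UP adds the complement of the remaining one.

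The \emph{external support} of a set $U$ of atoms is
\[
\ES(U)=\{\beta\mid (p\leftarrow\beta)\in\Pi,\ p\in U,\ \beta^+\cap U=\emptyset\}.
\]
If $\ES(U)\subseteq\A^\F$, then $U$ is \emph{unfounded}, and WFN makes its atoms false. Now let $U$ contain a true atom. WFJ adds $\T\beta$ if $\ES(U)\setminus\A^\F=\{\beta\}$. WFD adds $\T p$ if $p\in\beta^+$ for all $\beta\in\ES(U)\setminus\A^\F$. Their restrictions to \emph{loops}, i.e., to sets $U$ that induce a strongly connected positive dependency graph, are called BL and LD. A program is \emph{component-unary} if every body has at most one positive atom in its own strongly connected component of the dependency graph.

An \emph{encoding} is a normal program $\Pi$ with a set $\Delta$ of further nogoods, which act as integrity constraints. Its \emph{size} is the total length of its rules and nogoods, and UP operates on $\Delta_\Pi\cup\Delta$. Inference rules are always applied until a fixpoint is reached. They are sound: whatever they derive from $\A$ holds in all answer sets that extend $\A$. An atom $p$ is \emph{free} if it is defined by $p\leftarrow\dneg\bar p$ and $\bar p\leftarrow\dneg p$. A CNF formula becomes an encoding of linear size, with the same behaviour under UP, when its variables are made free.

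Our upper bounds use \emph{unrolling}. Let $Q$ be a set of atoms that occur only positively in the rules defining $Q$, and call the other members of these bodies \emph{side conditions}. For $1\le j\le|Q|$ take a copy of the rules, with index $j$ on the head and index $j-1$ on the body atoms from $Q$. Atoms of index $0$ have no rules, and those of index $|Q|$ replace the original atoms. This preserves their meaning. Suppose that every rule with its head in $U\subseteq Q$ has a false side condition or a body atom in $U$. By induction on $j$, UP then falsifies all copies of the atoms in $U$.

\section{Propagation Circuits}
Translating propagation into ordinary monotone circuits costs a polynomial factor, which we cannot afford. We therefore use circuits with cycles.

\begin{definition}
A \emph{propagation circuit} is a directed graph of input gates, constants, AND and OR gates with two predecessors, and \emph{delay} gates with one predecessor. It is evaluated in stages $\tau=0,1,\dots$ Inputs and constants of value $1$ \emph{fire} at every stage. A delay gate fires at stage $\tau$ iff $\tau\ge1$ and its predecessor fires at stage $\tau-1$. The AND and OR gates take the greatest solution of their equations. A gate that does not fire is \emph{quiet}. The circuit is \emph{guarded} if every cycle contains a delay gate.
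\end{definition}

By monotonicity, a gate that fires at some stage fires at all later stages. A circuit with $Z$ gates is therefore stable at stage $Z$, where we read its outputs. The greatest solution is found by switching gates off one at a time. Hence, for each input and stage, the quiet gates have a \emph{justifying order}, in which every AND gate follows a quiet predecessor and every OR gate follows both predecessors. In a guarded circuit, one topological order serves for all inputs and stages.

\begin{lemma}\label{lem:circuit}
For every encoding there is a propagation circuit of linear size, with an input and an output for every literal, that computes the literals derived by UP and WFN whenever no conflict arises. For UP alone there is such a circuit that is guarded.
\end{lemma}
\begin{proof}
The output for a literal $\sigma$ is a delay gate $[\sigma]$. Its predecessor is the disjunction of the input for $\sigma$ and of the conjunctions $\bigwedge_{\sigma'\in\delta\setminus\{\overline\sigma\}}[\sigma']$ for the nogoods $\delta\ni\overline\sigma$. Sharing prefixes and suffixes, all conjunctions for $\delta$ take $O(|\delta|)$ gates. This circuit is guarded, and each stage performs a round of UP. For WFN, add gates for the equations
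\[
u_p=\bigwedge_{(p\leftarrow\beta)\in\Pi}\Big([\F\beta]\vee\bigvee_{p'\in\beta^+}u_{p'}\Big),
\]
and add $u_p$ to the disjunction for $\F p$. The greatest solution of these equations is the union of all unfounded sets. \qed
\end{proof}

We now define the functions that such circuits will have to compute. Fix an integer $k\ge3$. Until the end of Section~\ref{sec:paths}, all constants may depend on $k$, and $d$ is a sufficiently large integer. Put
\[
q=d^k,\qquad L=q/d,\qquad w=5k^2+1,
\]
and let $b$ be a multiple of $d$ with $d\le b\le q$.

\begin{definition}
The graph $H$ has nodes $s$ and $t$, and \emph{inner} nodes $(i,\alpha,z)\in\mathbb Z_k\times\mathbb Z_d\times\mathbb Z_q$. Such a node lies in \emph{layer} $i$ and has \emph{colour} $(i,\alpha)$. It has an edge from $s$, an edge to $t$, and edges to the nodes
\[
(i+1,\ \alpha',\ dz+y)\qquad\text{for all }\alpha'\in\mathbb Z_d\text{ and }0\le y<b.
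\]
A \emph{palette} is a set of $k$ colours, one from each layer. For a palette $P$, the subgraph $H_P$ is induced by $s$, $t$ and the nodes with a colour in $P$. For a set $X$ of edges of $H$, let $\cut_P(X)=1$ iff $H_P-X$ has no path from $s$ to $t$.
\end{definition}

There are $q$ palettes. Each $H_P$ has $q$ nodes per layer and $\Theta(qb)$ edges, while all of $H$ has only $O(d^2qb)$ edges. In the next two sections we fix a propagation circuit with $Z\le q^4$ gates that computes all functions $\cut_P$. Its input for an edge $e$ fires iff $e\in X$.

\section{Blockers in a Propagation Circuit}
We describe the reasons for which a gate stays quiet, using inputs that cut one of the graphs $H_P$. A \emph{test} is a pair $(P,c)$ of a palette and a map $c$ from the nodes of $H$ to $\{0,1\}$. It stands for the input $X$ consisting of all edges $(u,v)$ of $H_P$ with $c(u)=1$ and $c(v)=0$. Sets of tests are measured by the uniform distribution on all tests.

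\begin{definition}
A \emph{link} $(u,v,K)$ consists of two distinct nodes and a set $K$ of colours, its \emph{label}. A test $(P,c)$ \emph{violates} it if $K\subseteq P$, $c(u)=1$ and $c(v)=0$. A \emph{term} is a set of links with at most $w$ nodes and at most $k$ colours in its labels. These nodes and colours form its \emph{scope}. A test \emph{satisfies} a term if it violates none of its links.
\end{definition}

The \emph{term of an edge} $(u,v)$ has the single link $(u,v,K)$, where $K$ holds the colours of the inner nodes among $u$ and $v$. A test satisfies it iff the edge is not in $X$. A \emph{chain} is a sequence of links $(u_0,u_1,K_1),\dots,(u_{h-1},u_h,K_h)$ with $u_0\neq u_h$. Its \emph{composition} is the link $(u_0,u_h,K_1\cup\dots\cup K_h)$. A term is \emph{derived} from a term $E$ if each of its links is the composition of a chain in $E$. This relation is transitive.

We first discard a few exceptional tests. Let $R$ be the number of triples $(g,\tau,E)$ of a gate, a stage $\tau\le Z$ and a term. Then $R=q^{O(1)}$. Put $\eta=1/(q^2R)$. Suppose that, for some triple, the remaining tests that satisfy $E$ and fire $g$ at stage $\tau$ form a non-empty set of measure at most $\eta$. Discard this set, and repeat as long as possible. No triple is used twice, so the discarded tests have measure at most $q^{-2}$.

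\begin{definition}
A term $E$ \emph{blocks} $g$ at stage $\tau$ if no remaining test satisfies $E$ and fires $g$ at that stage. Such a blocker is \emph{irreducible} if no term derived from it with a smaller scope blocks $g$ at stage $\tau$. The set $\I_g$ consists of the terms that are irreducible blockers of $g$ at some stage.
\end{definition}

A blocker at some stage is a blocker at all earlier stages. From every blocker one can derive an irreducible one. By construction, $E$ is a blocker as soon as the remaining tests that contradict this have measure at most $\eta$.

\begin{example}
Suppose that the terms $\{(u,x,K),(x,v,K)\}$ block $g$ for many nodes $x$. Almost every test that satisfies $\{(u,v,K)\}$ satisfies one of them, so this term blocks $g$ too. Suppose instead that $\{(u,v,P)\}$ and $\{(u,v,P')\}$ block $g$ for two different palettes. Every test satisfies one of the two, so the empty term blocks $g$.
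\end{example}

The second effect prevents a gate from working for many palettes. The next lemma captures both effects, over all palettes and stages at once. It uses the sunflower lemma~\cite{er60}: among more than $h!\,(p-1)^h$ distinct sets of size $h$, there are $p$ whose pairwise intersections all equal one set, the \emph{core}.

\begin{lemma}\label{lem:few}
There is a number $\Gamma=O((\log q)^{w+k})$ such that $|\I_g|\le\Gamma$ for every gate $g$.
\end{lemma}
\begin{proof}
Let $p=k+\lceil2^w\ln(1/\eta)\rceil=O(\log q)$. Let the constant $C$ bound the number of terms whose scope lies in a given set of size $w+k$. Choose $\Gamma$ so that any set of more than $\Gamma$ terms contains $Cp$ terms whose scopes are distinct, have equal size and form a sunflower. Suppose that $\I_g$ contains such terms, and let $Y$ be the core.

For each of these terms $E$, let $E^Y$ consist of all compositions of chains in $E$ whose two nodes and whose label lie in $Y$. There are $p$ terms $E_1,\dots,E_p$ for which $E^Y$ is the same term $E^*$. Let $E_j$ be an irreducible blocker at stage $\tau_j$, with $\tau_1$ the least of these stages. Then all $E_j$ block $g$ at stage $\tau_1$.

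Fix a palette $P$ and values of $c$ on the nodes in $Y$ so that $E^*$ is satisfied. Call a link \emph{active} if its label is contained in $P$. The scopes are disjoint outside $Y$, so at least $p-k$ of the $E_j$ have no colour of $P\setminus Y$ in their scope. Consider such an $E_j$. All its active links have labels within $Y$. Give a node of $E_j$ outside $Y$ the value $1$ iff a chain of active links of $E_j$ leads to it from a node in $Y$ of value $1$. No such chain ends at a node in $Y$ of value $0$, since its composition would be a violated link of $E^*$. So these values satisfy $E_j$.

Random values outside $Y$ therefore satisfy each of these $p-k$ terms with probability at least $2^{-w}$, independently. Hence the tests that satisfy $E^*$ but no $E_j$ have measure at most $(1-2^{-w})^{p-k}\le\eta$. They include every remaining test that satisfies $E^*$ and fires $g$ at stage $\tau_1$. Thus $E^*$ blocks $g$ at stage $\tau_1$. It is derived from $E_1$ and has a smaller scope, which contradicts irreducibility. \qed
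\end{proof}

\begin{lemma}\label{lem:output}
A term that blocks the output for $\cut_P$ at stage $Z$ contains a chain from $s$ to $t$.
\end{lemma}
\begin{proof}
Suppose that it does not. Give the value $1$ to $s$ and to all nodes reached from $s$ by a chain of the term. Give the value $0$ to $t$ and to the other nodes of the term. Every test $(P,c)$ with these values satisfies the term and has $\cut_P=1$. These tests have measure at least $2^{-w-2}/q>q^{-2}$, so one of them remains, a contradiction. \qed
\end{proof}

\section{Composing Random Paths}\label{sec:paths}
We next show that many compositions are needed to assemble a long random path. Fix a palette $P$. Put $v_0=s$ and choose $v_1$ uniformly from layer $0$ of $H_P$. For $1\le i<L$, choose $v_{i+1}$ uniformly among the unvisited inner successors of $v_i$ in $H_P$, but \emph{abort} if more than half of its $b$ inner successors have been visited. Finally put $v_{L+1}=t$. Unless we abort, $\pi=(v_0,\dots,v_{L+1})$ is a simple path.

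\begin{lemma}\label{lem:spread}
Given positions $1\le i_1<\dots<i_h\le L$ and nodes $u_1,\dots,u_h$, the probability that $v_{i_j}$ is defined and equals $u_j$ for all $j$ is at most $p_1\cdots p_h$. Here $p_j=2^k/q$ if $j=1$ or $i_j-i_{j-1}\ge k$, and $p_j=2/b$ otherwise. The probability of aborting is $o(1)$.
\end{lemma}
\begin{proof}
Given the past, a step leads to any particular node with probability at most $2/b$. After $k$ steps with offsets $y_1,\dots,y_k$, the last coordinate is $\sum_jd^{k-j}y_j\bmod q$. When all $\lfloor y_j/d\rfloor$ are fixed, this is a bijection from the residues $(y_j\bmod d)_j$ to $\mathbb Z_q$. So at most $b^k/q$ walks of length $k$ lead to any particular node, and their total probability is at most $2^k/q$. The first $k$ positions lie in different layers, so no node is excluded there. Each of them is uniform in its layer, because every inner node of $H_P$ also has exactly $b$ inner predecessors. Multiplying conditional probabilities gives the first claim.

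If we abort, then some node has $h=\lceil b/2\rceil$ visited inner successors. These lie in one layer, so their positions are at least $k$ apart. The probability is at most
\[
kq\binom Lh\Big(\frac{2^kb}q\Big)^h\le kq\Big(\frac{2^{k+1}e}d\Big)^h=o(1),
\]
since $h\ge d/2$. \qed
\end{proof}

\begin{definition}
A \emph{parse tree} of an interval $[i,j]$ of positions is a leaf if $j-i<2k$. Otherwise it consists of a \emph{split} $(i,l,j)$ with \emph{apex} $l$, where $i<l<j$, and parse trees of $[i,l]$ and $[l,j]$. A \emph{schedule} $\Sigma$ is a list of triples of nodes. It \emph{covers} $[i,j]$ if there is a parse tree of $[i,j]$ in which every split $(i',l',j')$ has an entry $(v_{i'},v_{l'},v_{j'})$ in $\Sigma$. It does so \emph{in order} if the entries can be chosen so that the entry of each split follows those of its descendants.
\end{definition}

\begin{lemma}\label{lem:cover}
There is a constant $c_0>0$ with the following property for every fixed schedule $\Sigma$. If $|\Sigma|\le c_0qb$, then $\Sigma$ covers $[0,L+1]$ with probability $o(1)$. If $|\Sigma|\le c_0qbL$, then it covers $[0,L+1]$ in order with probability $o(1)$.
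\end{lemma}
\begin{proof}
A parse tree of $[0,L+1]$ has at least $L/(2k)-1$ splits, and their apexes are distinct. We first select many splits that are well separated.

For every split other than the root, call one endpoint its \emph{partner} and the other its \emph{anchor}, as follows. If an endpoint is at distance less than $k$ from the apex, it is the partner. There is at most one such endpoint. Otherwise, the partner is the endpoint that is the apex of the parent. In both cases the anchor is at distance at least $k$ from apex and partner. A position is the apex of at most one split, and the partner of at most $2(k-1)+2$ splits. So we can greedily choose $\Omega(L)$ splits whose sets $\{\text{apex},\text{partner}\}$ are disjoint and avoid $0$ and $L+1$.

Mark every position red, blue or blank, uniformly and independently. Keep a chosen split if its anchor is red, its apex and partner are blue, and all other positions at distance less than $k$ from these three are blank. This has probability at least $3^{-6k}$. Hence, for a constant $C$, every parse tree contains $h=\lceil L/C\rceil$ of the chosen splits with the following two properties.
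\begin{itemize}
\item No anchor is the apex or partner of one of these splits. Anchors may coincide.
\item Two distinct positions used by these splits are at distance less than $k$ only if they are the apex and partner of the same split.
\end{itemize}
Call such a set of splits, with their anchors, a \emph{pattern}. There are at most $4^L3^L$ patterns. Indeed, a parse tree can be refined to one of at most $4^L$ binary trees with $L+1$ leaves, and each of the $L$ branchings is unselected, anchored on the left or anchored on the right.

Fix a pattern. Entries for its splits can be chosen in at most $|\Sigma|^h$ ways. By Lemma~\ref{lem:spread} and $b\le q$, the apexes and partners carry the prescribed nodes with probability at most $(4^k/(qb))^h$. So the probability of covering is at most
\[
12^L\Big(\frac{4^k|\Sigma|}{qb}\Big)^h .
\]

For covering in order we count more carefully. Let the pattern have $a\le h$ distinct anchors in $[1,L]$. Their layers are known, so there are at most $q^a$ ways to choose their nodes, which must be distinct. Next choose the \emph{set} of $h$ pairs (entry, side of the anchor), in at most $\binom{2|\Sigma|}h$ ways. These choices determine which entry belongs to which split. A pair names the node at its anchor, and thereby the anchor. The splits with the same anchor on the same side are nested, so they take their entries in the order of $\Sigma$. By Lemma~\ref{lem:spread}, each choice agrees with $\pi$ with probability at most $(2^k/q)^a(4^k/(qb))^h$. So the probability of covering in order is at most
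\[
12^L\Big(\frac{2e\,8^k|\Sigma|}{h\,qb}\Big)^h .
\]
Since $h\ge L/C$, both bounds are $o(1)$ if $c_0$ is small enough. \qed
\end{proof}

We can now prove that the costs of the $q$ cut problems add up.

\begin{theorem}\label{thm:sum}
For fixed $k\ge3$ and large $d$, a propagation circuit that computes $\cut_P$ for all palettes $P$ has at least $q^2b/(\log q)^{O(1)}$ gates. If it is guarded, it has at least $q^2bL/(\log q)^{O(1)}$ gates.
\end{theorem}
\begin{proof}
Both bounds are at most $q^4$, so we may assume $Z\le q^4$.

\smallskip\noindent\emph{Schedules.}
Call a stage $\tau$ \emph{critical} for $g$ if $\tau=0$, or if some member of $\I_g$ blocks $g$ at stage $\tau-1$ but not at stage $\tau$. A gate has at most $\Gamma+1$ critical stages. The \emph{candidates} of $g$ are the empty term, the term of its edge if $g$ is an input, and the sets $E_1\cup E_2$ with $E_1\in\I_{g_1}$ and $E_2\in\I_{g_2}$ for predecessors $g_1,g_2$ of $g$, possibly equal. There are $O(\Gamma^2)$ candidates.

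To \emph{record} a set of links, go through its chains with distinct nodes $u_0,\dots,u_h$ whose composition is labelled by a palette $P$. For each of them, append the triples $(u_0,u_{j-1},u_j)$, for $j=2,\dots,h$, to a schedule $\Sigma_P$. Fix an order of the gates, topological if the circuit is guarded. Go through the stages, and within each stage through the gates, and record all candidates of a gate whenever the stage is critical for it. At the end, record all members of all $\I_g$. Each recording produces $O(1)$ triples in total. Hence some palette $P$ has
\begin{equation}\label{eq:short}
|\Sigma_P|=O(Z\Gamma^3/q).
\end{equation}

\noindent\emph{The path.}
Draw $\pi$ in $H_P$. A candidate with more than $w$ nodes has $5k$ nodes in one layer. By Lemma~\ref{lem:spread}, they are all visited with probability at most $(2^kL/q)^{5k}=O(q^{-5})$. There are $O(Z\Gamma^2)$ candidates in all. So with probability $1-o(1)$ we do not abort, and every candidate whose nodes are all on $\pi$ has at most $w$ nodes. Fix such a path. We show that $\Sigma_P$ covers $[0,L+1]$, and does so in order if the circuit is guarded. The theorem then follows from Lemma~\ref{lem:cover} and~\eqref{eq:short}.

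\smallskip\noindent\emph{Witnesses.}
Run the circuit on the set $X$ of all edges of $H$ that are not on $\pi$. Say that a set of links \emph{lies on} $\pi$ if each link has the form $(v_i,v_j,K)$, where $i<j$ and $K$ is the set of colours of $v_i,\dots,v_j$. Since $\pi$ is simple, a chain in such a set corresponds to consecutive intervals. Derived terms therefore lie on $\pi$ as well.

Whenever $g$ is quiet at stage $\tau$, we assign it a \emph{witness}: a member of $\I_g$ that lies on $\pi$ and blocks $g$ at stage $\tau$. We proceed by stages, and within a stage in a justifying order, which is the fixed one in the guarded case. If $\tau\ge1$, then $g$ was quiet at stage $\tau-1$, and we keep its witness if that still blocks $g$. In all other cases $\tau$ is critical for $g$, and we pick a candidate:
\begin{itemize}
\item for the constant $0$, and for a delay gate at stage $0$, the empty term;
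\item for an input, the term of its edge, which is an edge of $\pi$;
\item for a delay gate at stage $\tau\ge1$, the witness of its predecessor at stage $\tau-1$;
\item for an AND gate, the witness of an earlier quiet predecessor;
\item for an OR gate, the union of the witnesses of its predecessors.
\end{itemize}
The candidate lies on $\pi$. It is a term, since its colours are in $P$ and it has at most $w$ nodes by the choice of $\pi$. It blocks $g$ at stage $\tau$, because the equation of $g$ holds on every test. We derive an irreducible blocker from it and take this as the witness.

\smallskip\noindent\emph{Parse trees.}
We claim that $\Sigma_P$ covers the interval of every link of every witness. In the guarded case, we claim that it does so in order, using entries recorded no later than that stage and gate. This is clear for a witness that is kept, and for intervals shorter than $2k$. A longer link of a new witness meets all layers, so its label is $P$. It is the composition of a chain in the chosen candidate. The intervals of this chain are covered by induction, and the triples of the chain were appended to $\Sigma_P$ at this stage and gate. They join the intervals from left to right, where prefixes shorter than $2k$ are treated as leaves. This proves the claim.

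Finally, $\cut_P(X)=0$, so the output for $\cut_P$ has a witness at stage $Z$. By Lemma~\ref{lem:output}, it contains a chain from $s$ to $t$. This chain was recorded at the end, and its triples complete a cover of $[0,L+1]$ in the same way. \qed
\end{proof}

\section{Simulating Well-Founded Justification}
We first ask what it costs to replace backward inference by remodelling.

\begin{definition}
Let $\Pi$ be a program and $J$ one of WFJ, WFD, BL and LD. An encoding that contains the atoms of $\Pi$ \emph{simulates} $J$ on $\Pi$ under UP (under UP and WFN) if the following holds for every assignment $\A$ to atoms of $\Pi$ that extends to an answer set of $\Pi$. Applied to the encoding, UP (with WFN) yields no conflict. Among the literals over atoms of $\Pi$, it derives all that UP and $J$ derive on $\Pi$, and only such as hold in every answer set of $\Pi$ extending $\A$.
\end{definition}

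The encoding may depend on $\Pi$ in any way. It need not be modular or efficiently computable.

\begin{theorem}\label{thm:wfj}
For every $\varepsilon>0$ and all large $m$, there is a component-unary program of size at most $m$ on which simulating WFJ, or WFD, needs size at least $m^{3-\varepsilon}$ under UP and at least $m^{2-\varepsilon}$ under UP and WFN. The same bounds hold for BL and for LD, on a normal program that need not be component-unary.
\end{theorem}
\begin{proof}
Take $H$ with $b=d$. The program has free atoms $\pr{edge}(u,v)$ for the edges of $H$ and $\pr{sel}(P)$ for the palettes, the fact $\pr{reached}(s)$, and the rules
\begin{align*}
\pr{ok}(\gamma)&\leftarrow\{\pr{sel}(P)\mid\gamma\notin P\}&&\text{for each colour }\gamma,\\
\pr{reached}(v)&\leftarrow\pr{reached}(u),\ \pr{edge}(u,v),\ \pr{ok}(\gamma)&&\text{for each edge into a node of colour }\gamma,\\
\pr{reached}(t)&\leftarrow\pr{reached}(u),\ \pr{edge}(u,t)&&\text{for each inner node }u,\\
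\pr{reached}(t)&\leftarrow\{\pr{sel}(P)\mid P\text{ a palette}\}.
\end{align*}
It is component-unary and has size $O(d^{k+3})$. For a set $X$ of edges, let $\A_X$ make $\pr{reached}(t)$ true and the edges in $X$ false. It extends to an answer set in which all $\pr{sel}$ atoms hold.

Suppose that $\cut_P(X)=0$. Make all edges outside $X$ true, and all $\pr{sel}$ atoms except $\pr{sel}(P)$. Then $\pr{ok}(\gamma)$ holds for all $\gamma\in P$, and $t$ is reached. So $\T\pr{sel}(P)$ must not be derived.

Suppose that $\cut_P(X)=1$. Let $U$ contain $\pr{ok}(\gamma)$ for all $\gamma\notin P$, and $\pr{reached}(v)$ for all nodes $v$ of $H$ that cannot be reached from $s$ within $H_P-X$. It contains the true atom $\pr{reached}(t)$. After UP, every body in $\ES(U)$ that mentions an edge is false, and all others contain $\pr{sel}(P)$. So WFD derives $\T\pr{sel}(P)$. Likewise, the only non-false external support of $U\cup\{\pr{sel}(P)\}$ is the body of $\pr{sel}(P)$. So WFJ and UP derive the same literal.

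By Lemma~\ref{lem:circuit}, a simulating encoding thus yields a circuit of linear size for all $\cut_P$. By Theorem~\ref{thm:sum}, its size is at least $d^{3k}/(\log d)^{O(1)}$ under UP, and at least $d^{2k+1}/(\log d)^{O(1)}$ under UP and WFN. Choose $k$ with $9/(k+3)<\varepsilon$, and then $d$ as large as $m$ permits.

For BL and LD, add an atom $\pr{nil}$ without rules and an atom $\pr{hub}$. Add the rules $\pr{hub}\leftarrow p,\pr{nil}$ and $p\leftarrow\pr{hub},\pr{nil}$ for every old atom $p$. UP falsifies all new bodies, and the two sets used above become loops when $\pr{hub}$ is added to them. \qed
\end{proof}

Both exponents are best possible.

\begin{theorem}
Every normal program of size $m$ has an encoding of size $O(m^2)$ that simulates WFJ and WFD under UP and WFN, and one of size $O(m^3)$ that does so under UP.
\end{theorem}
\begin{proof}
Add a rule $\pr{on}(\beta)\leftarrow\beta$ for each body. For every atom or body $x$ of the program, add a copy
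\[
p^x\leftarrow\{\pr{on}(\beta)\}\cup\{a^x\mid a\in\beta^+\}
\]
of each rule $p\leftarrow\beta$ with $\beta\neq x$ and $x\notin\beta^+$. Add the nogoods $\{\T p,\F p^x,\F x\}$ for all atoms $p$. If $x$ is false in an answer set, then every true atom has a derivation by rules that were copied for $x$. So every answer set extends to one of the encoding, and propagation is sound.

If WFJ or WFD derives $\T x$ from a set $U$ with a true atom $p$, then the copy of $U$ for $x$ is unfounded after UP. WFN gives $\F p^x$, and the nogood gives $\T x$. For UP alone, unroll each of the $O(m)$ copies. \qed
\end{proof}

\section{Encoding Reachability in ASP}
The constraint $\pr{reachable}(G,S,N)$ requires $N$ to be exactly the set of nodes that can be reached from $S$ in the directed graph $G$. As in~\cite{dw13}, $G$ ranges over the subgraphs of a given graph $\pr{ub}(G)$. Membership in $G$, $S$ and $N$ is expressed by the \emph{interface atoms} $\pr{edge}(u,v)$, $\pr{start}(v)$ and $\pr{reached}(v)$. Propagation on an encoding achieves \emph{domain consistency} if the following holds for every partial assignment to these atoms. If the assignment extends to a solution, then no conflict arises, and the derived interface literals are those common to all such solutions. Otherwise, a conflict is derived.

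The standard encoding consists of the rules $\pr{reached}(v)\leftarrow\pr{start}(v)$ and $\pr{reached}(v)\leftarrow\pr{reached}(u),\pr{edge}(u,v)$, with free edge and start atoms. It misses some consequences of edges that are already true.

\begin{example}\label{ex:gap}
Fix $S=\{s\}$ and let $\pr{reached}(t)$ be true. Let the edges $(s,u)$, $(s,v)$, $(u,t)$ and $(v,t)$ be unassigned, and let $(u,z)$ and $(v,z)$ be true. Every solution reaches $u$ or $v$, and hence $z$. However, each body of $\pr{reached}(z)$ is false in some solution, and this atom occurs in no body. So UP, WFN, WFJ and WFD do not derive it. In particular, Theorem~9 of~\cite{dw13} does not hold as stated.
\end{example}

Our lower bound combines many inferences of this kind.

\begin{theorem}\label{thm:reach}
For every $\varepsilon>0$, all large $n$ and all $m$ with $n\le m\le n(n-1)$, there is a directed graph $\pr{ub}(G)$ with $n$ nodes and $m$ edges for which domain consistency on $\pr{reachable}(G,S,N)$ needs encodings of size at least $n^{2-\varepsilon}m$ under UP, and at least $n^{1-\varepsilon}m$ under UP and WFN.
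\end{theorem}
\begin{proof}
Extend $H$ by a node for every colour, a node for every palette, a node $y$ and the edge $(s,y)$. Add the following \emph{mandatory} edges: from each inner node to its colour, from each colour $\gamma$ to every palette $P\not\ni\gamma$, and from $y$ to $t$ and to every palette. For a constant $C$ depending on $k$, this graph has at most $Cd^{k+1}$ nodes and $Cd^{k+2}b$ edges.

Given a set $X$ of edges of $H$, fix $S=\{s\}$, make $\pr{reached}(t)$ and the mandatory edges true, and make the edges in $X$ false. Choosing $(s,y)$ shows that there is a solution. If $\cut_P(X)=0$, we can choose only the mandatory edges and a path in $H_P-X$, and the node $P$ is not reached. If $\cut_P(X)=1$, then every solution reaches $y$ or an inner node with a colour outside $P$, and so it reaches $P$. Thus $\T\pr{reached}(P)$ is derived iff $\cut_P(X)=1$, and Lemma~\ref{lem:circuit} and Theorem~\ref{thm:sum} apply.

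It remains to choose the parameters. Take $k$ with $13/(k+3)<\varepsilon$, and the largest $d$ with $Cd^{k+3}\le n$. Let $b$ be the largest multiple of $d$ with $b\le q$ and $Cd^{k+2}b\le m$. Then $b\ge d$, and
\[
q=\Omega(n/d^3),\qquad L=\Omega(n/d^4),\qquad b=\Omega\big(m/(nd^3)\big).
\]
Hence $q^2bL=\Omega(n^2m/d^{13})$ and $q^2b=\Omega(nm/d^9)$, while $d^{13}=O(n^{13/(k+3)})$. Pad the graph to $n$ nodes and $m$ edges, and make the added edges false in all the assignments above. \qed
\end{proof}

\begin{theorem}
For every directed graph $\pr{ub}(G)$ with $n$ nodes and $m\ge n$ edges, domain consistency on $\pr{reachable}(G,S,N)$ is achieved by UP and WFN on an encoding of size $O(nm)$, and by UP on an encoding of size $O(n^2m)$.
\end{theorem}
\begin{proof}
Add a node $\top$ with the fact $\pr{reached}(\top)$, and read $\pr{start}(v)$ as $\pr{edge}(\top,v)$. Given an assignment, let $B$ be the set of nodes from which a path of true edges, possibly empty, leads to a false node. Let $W$ be the set of nodes reached from $\top$ by paths that avoid $B$ and all false edges. No solution reaches a node outside $W$. If $W$ contains all true nodes, including $\top$, then the true edges and the non-false edges within $W$ form a solution that reaches exactly $W$. So a solution exists iff $W$ contains all true nodes.

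Make the interface atoms free. For every node $v\neq\top$, all nodes $u$ and all edges $(u,u')$, take the rules
\begin{align*}
&\pr{bad}_v(v)\leftarrow&&\pr{bad}_v(u)\leftarrow\dneg\pr{reached}(u)\\
&&&\pr{bad}_v(u)\leftarrow\pr{edge}(u,u'),\ \pr{bad}_v(u')\\
&\pr{good}_v(\top)\leftarrow\dneg\pr{bad}_v(\top)&&\pr{good}_v(u')\leftarrow\pr{good}_v(u),\ \pr{edge}(u,u'),\ \dneg\pr{bad}_v(u')\\
&\pr{avoid}_v(\top)\leftarrow&&\pr{avoid}_v(u')\leftarrow\pr{avoid}_v(u),\ \pr{edge}(u,u'),\ \pr{reached}(u'),
\end{align*}
the last one only for $u'\neq v$. Add $\pr{in}(v)\leftarrow\pr{avoid}_v(u),\pr{edge}(u,v)$ for every edge $(u,v)$, and add all nogoods of the forms
\begin{align}
&\{\T\pr{reached}(u),\ \T\pr{edge}(u,v),\ \F\pr{reached}(v)\},\label{ng:close}\\
&\{\T\pr{reached}(v),\ \F\pr{in}(v)\},\label{ng:in}\\
&\{\T\pr{reached}(u),\ \F\pr{good}_v(u),\ \F\pr{reached}(v)\}.\label{ng:probe}
\end{align}
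Every solution extends to an answer set. For~\eqref{ng:in}, consider the last edge of a simple path to $v$. For~\eqref{ng:probe}, note that if $v$ is not reached, then $\pr{bad}_v$ holds exactly on the unreached nodes and $\pr{good}_v$ on the reached ones. Hence propagation is sound.

UP falsifies the nodes in $B$ by~\eqref{ng:close}. WFN then falsifies $\pr{avoid}_v(u)$ for all $u\notin W$, and~\eqref{ng:in} falsifies the remaining nodes outside $W$. This yields a conflict if there is no solution. Otherwise it yields all nodes that must be false. Three kinds of implied literals remain.

\emph{A node $v$ must be true.} Let $B_v$ and $W_v$ be the sets $B$ and $W$ obtained by making $v$ false. Some true node $u$ lies outside $W_v$. UP derives $\pr{bad}_v$ on $B_v$, WFN falsifies $\pr{good}_v(u)$, and~\eqref{ng:probe} gives $\T\pr{reached}(v)$.

\emph{An unassigned edge $(u,v)$ must be false.} Making it true must enlarge $B$. So $v\in B$, and the effect on $B$ is that of making $u$ false. Hence $u$ must be true, which is derived, and~\eqref{ng:close} applies.

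\emph{An unassigned edge $(u,v)$ must be true.} All paths to some true node that avoid $B$ and the false edges use this edge. So $v$ must be true, which is derived, and $\T\pr{in}(v)$ follows. For every other non-false edge $(u',v)$, no such path from $\top$ reaches $u'$ without passing $v$, so WFN falsifies $\pr{avoid}_v(u')$. Only one body of $\pr{in}(v)$ is left, and UP makes $(u,v)$ true.

WFN was used only for $\pr{good}_v$ and $\pr{avoid}_v$, and only on the basis of false side conditions. Unrolling these $2n$ definitions gives the encoding for UP. \qed
\end{proof}

For detecting conflicts it is enough to keep~\eqref{ng:close} and one copy of $\pr{avoid}$ that omits no node, and to require $\pr{avoid}(v)$ of every true node $v$. This has size $O(m)$ with WFN and $O(nm)$ without. By Theorem~\ref{thm:reach}, domain consistency can therefore cost a factor $n^{1-\varepsilon}$ more than conflict detection, for both kinds of solver.

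\section{Related Work}
Gebser and Schaub~\cite{gs06} introduced WFJ and BL as tableau rules. Drescher and Walsh~\cite{dw13} added WFD and LD, approximated all four by dominators, and raised the question of encoding size for reachability. Lifschitz and Razborov~\cite{lr06} gave a conditional lower bound for translations into SAT without auxiliary atoms. With auxiliary atoms, subquadratic translations preserve answer sets~\cite{jn11}. Theorem~\ref{thm:wfj} shows that preserving backward inference is much more expensive. Practical SAT encodings of reachability are surveyed and extended in~\cite{rr22}.

Bessi\`ere et al.~\cite{bknw09} related propagation on CNF encodings to monotone circuits, and Lemma~\ref{lem:circuit} adapts their idea. Their correspondence holds up to polynomial factors, as does the equivalence between detecting conflicts and deriving literals~\cite{bknw09,ba12}. Ku\v cera and Savick\'y~\cite{ks20} separated these two tasks for formulas without auxiliary variables. We are not aware of published bounds that determine any of the four exponents considered here.

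For monotone connectivity, the classical lower bounds concern depth~\cite{kw90,ya94,gh98}. The opposition of paths and cuts that we use comes from this line of work. Jukna~\cite{ju15} surveys size bounds for the related dynamic programs. Our blockers are a form of Razborov's method of approximations~\cite{ra85,ab87}, with a probabilistic closure in the spirit of Rossman~\cite{ro14}. Eppstein~\cite{ep23} proved lower bounds for fixed sequences of edge relaxations. Lemma~\ref{lem:cover} is of the same kind, but allows arbitrary compositions of subpaths.

Galbiati and Fischer~\cite{gf81} showed that monotone complexity is additive for functions on disjoint sets of variables. That would not help here, since $q$ disjoint instances make the input $q$ times larger. Our $q$ instances fit into a graph that is only $O(q^{2/k})$ times larger than one of them. The labels on links, together with Lemma~\ref{lem:few}, take the place of disjointness.

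\section{Conclusions}
We have determined, up to arbitrarily small losses in the exponent, how much remodelling is needed in the worst case to replace backward inference in ASP. Simulating WFJ or WFD takes quadratic size for a solver with UP and WFN, and cubic size for a solver with UP alone. Domain consistency on reachability takes size $nm$ and $n^2m$, respectively. The last bound supplies a correct replacement for the theorem withdrawn in~\cite{dw13}.

Two questions remain. Our bound for reachability uses mandatory edges, as in Example~\ref{ex:gap}, so it does not determine the cost of encoding dominators alone. We also do not know whether some encoding of linear size achieves domain consistency on reachability once WFJ and WFD are available.

\end{document}
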